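# On the Sample Complexity of Identifying FIR Models of Complex Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, the data length needed to identify the first $m$ impulse-response coefficients of a linear system with unmodeled dynamics of arbitrary order. The setting is a single-input single-output system started at rest, one trajectory, amplitude-bounded inputs, white Gaussian output noise and fixed confidence. Let $K$, assumed to exceed an absolute constant, be the data length that the noise alone demands. Let $L\ge0$ be the logarithm of the residual-to-noise ratio, let $\alpha\in[0,1]$ be the exponential growth rate allowed in the residual, and let $\nu=\log(1+\min\{m,K\})$. The sample complexity is of order**
$$m+K(1+\alpha^2\nu)+(K\nu L^2)^{1/3}+\frac{L}{\log(2+L/(K\nu))}.$$
**An explicit open-loop input and a linear estimator attain this order. The lower bound covers all estimators and all inputs, including randomized and feedback inputs. We also show that, for fixed $m$, a stable residual and $L\ge C\log^6K$, the sample complexity with a Bernoulli input is of order $KL$.**

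***Index Terms*—Blaschke products, input design, minimax lower bounds, sample complexity, undermodeling.**

## I. Introduction

A model of limited order is usually fitted to a system that it cannot represent. Venkatesh and Dahleh [1] formulate this problem by asking for the best approximation of the system in the model set, uniformly over all systems within distance $\gamma$ of that set. Their algorithms annihilate the unmodeled dynamics and average the noise. For one-parameter models with stochastic noise, they reach accuracy $\epsilon$ from a record whose length is of order $(\gamma/\epsilon)^2$.

This paper asks how far such bounds can be improved for finite impulse response (FIR) model sets. There are three questions. 1) How must the data length depend on the size of the residual? 2) Does the residual interact with the model order? 3) Are random inputs as good as designed ones?

The difficulty is that noise and unmodeled dynamics call for opposite inputs. A pulse separates the model from the residual exactly, but has little energy. An all-pass signal does the same and can be spread over time. To separate a large residual within a finite record, however, the signal must have a smooth group delay. A smooth periodic group delay has a stationary point, and the frequencies near that point arrive almost together. The amplitude constraint then forces those frequencies to be weakly excited.

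We show that this obstruction applies to every input, and we construct an input that meets the resulting bound. In the Gaussian setting of Section III, the answers are as follows.

1. A stable residual costs only additive terms, at most logarithmic in its size, and we determine their order.
2. A residual allowed to grow at a fixed exponential rate multiplies the required data length by a factor of order $\log(1+m)$, once the requested accuracy is high enough.
3. With a Bernoulli input and a sufficiently large residual, the logarithm of its size enters as a factor, whatever the estimator.

Sections II and III fix the setting. Section IV states the results and discusses earlier work. Section V gives the input and the algorithm, and Section VI proves the lower bound. Section VII treats Bernoulli inputs. Two analytic lemmas are proved in the Appendix.

## II. Notation

A sequence $(f_t)$ is identified with $f(z)=\sum f_tz^t$, and $\|f\|_p$ is the $\ell_p$ norm of its coefficients. The inner product is that of $\ell_2$, or equivalently of $L^2$ on the unit circle. $P_n$ retains the coefficients of index $0,\dots,n-1$. The matrix $\Gamma_n(u)$ is the lower triangular Toeplitz matrix of $u$, so that $\Gamma_n(u)h=P_n(uh)$.

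The Blaschke product with zeros $a_1,\dots,a_d$ in the open unit disc is $\prod(z-a_i)/(1-\bar a_iz)$. If $F(0)\ne0$, we write
$$R=1/F=\sum_{j\ge0}R_jz^j,\qquad V_k(F)=\sum_{j=0}^k|R_j|^2 .$$

The symbols $c,C,\lesssim,\gtrsim,\asymp$ involve only positive absolute constants. Logarithms are natural.

## III. Preliminaries

### A. Priors

The real causal system $T=\sum_{k\ge0}T_kz^k$ belongs to
$$\mathcal I(\gamma,\alpha)=\Big\{T:\ \sum_{k\ge m}|T_k|e^{-\alpha k}\le\gamma\Big\}.$$
The quantity to be identified is $G(T)=P_mT$, on which there is no prior bound.

For $\alpha=0$ this is the prior of [1, eq. (16)], and $G(T)$ is the best FIR approximation in both $\ell_1$ and $\mathcal H^2$. For $\alpha>0$ the prior also contains unstable systems of arbitrary order.

### B. Noise and Experiments

We observe
$$y_t=\sum_{k=0}^tT_ku_{t-k}+w_t,\qquad t=0,\dots,n-1,$$
where the $w_t$ are independent centered Gaussian variables with variance $\sigma^2$. The input $u_t\in[-1,1]$ may depend on earlier outputs and on an independent random seed.

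An experiment consists of an input rule and an estimator $\hat G$. It is *successful* if
$$\inf_{T\in\mathcal I(\gamma,\alpha)}\mathbb P\{\|\hat G-G(T)\|_p\le\epsilon\}\ge\tfrac34 .\tag{1}$$
The sample complexity $\mathcal N$ is the least length $n$ of a successful experiment.

For $p=1$ and $\alpha=0$, the loss in (1) equals the excess approximation error $\|T-\hat G\|_1-\|T-G(T)\|_1$ used in [1].

## IV. Problem Formulation and Discussion

We seek the order of $\mathcal N$ jointly in all the parameters. Put
$$K=\frac{m^{2/p}\sigma^2}{\epsilon^2},\qquad L=\log\frac\gamma\sigma,\qquad \nu=\log(1+\min\{m,K\}),$$
and
$$\Phi=m+K(1+\alpha^2\nu)+(K\nu L^2)^{1/3}+\frac{L}{\log(2+L/(K\nu))}.$$

**Theorem 1:** There are absolute constants $c,C,K_0>0$ such that
$$c\,\Phi\le\mathcal N\le C\,\Phi$$
whenever $m\ge1$, $1\le p\le2$, $0\le\alpha\le1$, $\gamma\ge\sigma>0$ and $K\ge K_0$. The upper bound is attained with a deterministic open-loop input and a linear estimator.

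**Theorem 2:** In the setting of Theorem 1, suppose also that $L\ge C(\log K)^6$ for a sufficiently large absolute constant $C$. Let the input consist of independent symmetric signs.

1. Every successful experiment satisfies $\alpha+L/n\lesssim1/K$. In particular, $n\gtrsim KL$, and no length suffices once $\alpha K$ exceeds an absolute constant.
2. If $\alpha=0$, a successful experiment of length at most $C_mKL$ exists, where $C_m$ depends only on $m$.

Table I shows the three regimes for a stable residual.

TABLE I. Sample complexity for $\alpha=0$ and $m\le K$

| Size of the residual | Order of $\mathcal N$ |
|---|---|
| $L\le K/\sqrt\nu$ | $K$ |
| $K/\sqrt\nu\le L\le K\nu$ | $(K\nu L^2)^{1/3}$ |
| $L\ge K\nu$ | $L/\log(2+L/(K\nu))$ |

The last two regimes require very large residuals, and they mark the limit of what input design can achieve. The term $K\alpha^2\nu$, in contrast, is already present when $\gamma=\sigma$.

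*Remark 1:* Our upper bound holds on a single noise event for all $T$. Theorem 1 therefore also holds with the supremum over systems inside the probability, as in [1, eq. (20)].

### A. Finite-Sample Identification

The results of [1] cover more general model sets and also set-valued noise. Their sample bounds are polynomial in $\gamma$. For noise that is only bounded in amplitude, the sample complexity is exponential in $m$ [2], [3].

Later single-trajectory analyses of least squares treat the truncated tail as additional noise [4]. Prefiltering reduces its effect for stable and marginally stable systems of finite order [5]. Unstable systems of finite order have been treated with multiple trajectories [6] and with noncausal FIR models [7]. Without process noise, the bound of [6] does not depend on the spectral radius. Theorem 1 shows that such a dependence is unavoidable for one trajectory, bounded inputs and unrestricted order.

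The closest lower bounds under amplitude constraints are those of Goldenshluger [8], for the entire impulse response, and Tu *et al.* [9], for exact FIR systems with repeated experiments. Misspecified finite model sets are studied in [10]. A weakness of white inputs under a different form of unmodeled dynamics is observed in [11]. We know of no published result that gives matching bounds for the cost of the residual in problem (1).

### B. All-Pass Signals With Small Coefficients

Spreading a signal's energy through its phase is a classical idea [12]. The closest mathematical work concerns Schäffer's matrix inequality. Szehr and Zarouf [13] show that $(1-z^2)b^n$, for a fixed Blaschke factor $b$ with zero in $(0,1)$, has coefficients $O(n^{-1/2})$. Houache, Szehr and Zarouf [14] optimize the zeros and the amplitude factor. Borichev, Fouchet and Zarouf [15] relate the coefficients of powers of a Blaschke product to the stationary points of its group delay.

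We take from this work the product form of the input, its analysis by oscillatory integrals, and the use of $\ell_1$–$\ell_\infty$ duality. For fixed $m$ and $\gamma$ with $\alpha=0$, the signal of [13] would already yield an error of order $\sigma/\sqrt n$ for large $n$.

The joint dependence in Theorem 1 needs two further ingredients. The first is a sharp tradeoff between the width of the annulus in which the phase is analytic and the noise gain $V_k$ of the amplitude factor (Lemmas 1 and 3). The second is a reduction of arbitrary experiments to that tradeoff.

## V. Input Design and Identification

The input is an all-pass function $B$ multiplied by a minimum-phase factor $F$.

**Lemma 1:** Let $\delta>0$, $M\ge1$ and $\eta=\min\{1,\delta^2\}$, and let $D\ge12Me^{\delta/2}$ be an integer. There are functions $B,F$ with real, absolutely summable coefficients such that $|B|=1$ on the unit circle, $F$ is analytic and zero-free near the closed disc, and the following hold for $v=BF$.

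- (a) $|v_t|\le1$ for all $t\in\mathbb Z$.
- (b) Both $\sum_{t<0}|v_t|$ and $\sum_{t\ge2D}|B_t|$ are at most $\beta:=\sqrt M(1+2/\delta)e^{-\delta D/4}$.
- (c) For every $m\ge1$, $\;V_{m-1}(F)\lesssim M^{-1}\big(1+\eta\log(1+\min\{m,M\})\big)$.

*Proof:* See the Appendix. ∎

### A. Choice of Parameters

Set
$$\delta=12\alpha+\frac L\Phi+\frac1{\sqrt\nu},\qquad M=C_1K(1+\eta\nu),\qquad D=\lceil C_2\Phi\rceil,\qquad n=m+2D.$$
We claim that, for large $C_1$ and then large $C_2$, Lemma 1 applies and
$$V:=V_{m-1}(F)\le\frac1{64K},\qquad \beta\,m^{3/2}n\,e^{L+\alpha n}\le1.\tag{2}$$

To apply the lemma it suffices to show $Me^{\delta/2}\lesssim C_1\Phi$. Note that $e^{\delta/2}\lesssim e^{L/(2\Phi)}$. If $L\le\Phi$, then
$$Me^{\delta/2}\lesssim C_1K\big(1+\alpha^2\nu+\nu L^2/\Phi^2\big)\lesssim C_1\Phi .$$
If $L>\Phi$, then $x=L/(K\nu)>1$ and $L/\Phi\le\log(2+x)$. Hence
$$Me^{\delta/2}\lesssim C_1K\nu\sqrt{2+x}\lesssim\frac{C_1K\nu x}{\log(2+x)}\le C_1\Phi .$$

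Next,
$$\log(1+\min\{m,M\})\le\nu+\log(M/K)\le2\nu+\log C_1.$$
Thus (c) gives $V\lesssim(2+\log C_1)/(C_1K)$, which proves the first part of (2).

Finally, $m,M\le D$ and $n\le3D$. The logarithm of the left side of the second inequality in (2) is therefore at most
$$\log\big(3D^3(1+2\sqrt\nu)\big)-\frac{D}{4\sqrt\nu}+L\Big(1-\frac{D}{4\Phi}\Big).$$
Since $\nu\le\log(1+D)$, this is negative for large $C_2$.

### B. The Algorithm

Apply the input $u_t=v_t$ for $0\le t<n$. The estimator is a variant of the annihilation–correlation scheme of [1].

*Step 1) Correlation.* For $0\le j<m$, compute
$$x_j=\sum_{t=0}^{n-1}B_{t-j}y_t.$$
For $k<n$, the coefficient of $T_k$ in $x_j$ is $\sum_{t=k}^{n-1}B_{t-j}v_{t-k}$. The same sum over all integers $t$ equals
$$\langle z^kBF,z^jB\rangle=F_{j-k},$$
which vanishes for $k>j$. By (a), (b) and $|B_t|\le1$, the two sums differ by at most $2\beta$.

*Step 2) Inversion.* For $0\le i<m$, put $\tilde G_i=\sum_{j\le i}R_{i-j}x_j$. With $\Delta=(T_m,\dots,T_{n-1})$, we obtain
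$$\tilde G=(I+E_0)G(T)+E_1\Delta+\zeta.\tag{3}$$
Here $E_0,E_1$ are known matrices whose entries have modulus at most $2\beta\sqrt{mV}$. The noise term $\zeta_i$ is the inner product of $w$ with $P_n(B\sum_{j\le i}R_{i-j}z^j)$, so its variance is at most $\sigma^2V$. The estimate is
$$\hat G=(I+E_0)^{-1}\tilde G.$$

*Proof of the upper bound in Theorem 1:* By (2), the induced $\ell_p$ norm of $E_0$ is at most $1/2$, and
$$\|E_1\Delta\|_p\le2\beta m^{3/2}\sqrt V\;n\gamma e^{\alpha n}\le\frac{\sigma}{4\sqrt K}\le\frac\epsilon4 .$$
By Markov's inequality, with probability at least $3/4$,
$$\|\zeta\|_p\le m^{1/p-1/2}\|\zeta\|_2\le2\sigma m^{1/p}\sqrt V\le\frac\epsilon4 .$$
On this event the error $(I+E_0)^{-1}(E_1\Delta+\zeta)$ has norm at most $\epsilon$ for every $T$ in the prior. Also $n\lesssim\Phi$. ∎

## VI. The Lower Bound

Scale so that $\sigma=1$. A successful experiment has $n\ge m$, since otherwise the unconstrained coefficient $T_{m-1}$ does not affect the data.

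### A. Reduction to a Fixed Input

Put $\Lambda=\alpha+L/(2n)$. Let $T_j=0$ for $j\ge n$. Draw the other coefficients as independent centered Gaussians with standard deviations
$$s_j=e^{L/2+\Lambda j}\quad(j<m),\qquad s_j=\frac{e^{L/2+\Lambda j}}{4j(j+1)}\quad(m\le j<n).$$
Then $\mathbb E\sum_{j\ge m}|T_j|e^{-\alpha j}\le\gamma/4$, so $T\in\mathcal I(\gamma,\alpha)$ with probability at least $3/4$.

Define
$$\Pi(u)=\big(\Gamma_n(u)^*\Gamma_n(u)+\operatorname{diag}(s_j^{-2})\big)^{-1}.$$
Call $u$ *uninformative* if $\Pi_{kk}(u)\ge256/K$ for all $k$ with $(m-1)/2\le k<m$.

**Lemma 2:** If, with $T$ drawn as above, the realized input is uninformative with probability at least $31/32$, then the experiment is not successful.

*Proof:* A successful experiment has error at most $\epsilon$ with overall probability at least $9/16$.

Given the seed and the outputs, the input is determined, and the likelihood of $T$ is proportional to $\exp(-\|y-\Gamma_n(u)T\|_2^2/2)$. The posterior is therefore Gaussian with covariance $\Pi(u)$, even under feedback.

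An $\ell_p$ error at most $\epsilon$ implies an $\ell_1$ error at most $m/\sqrt K$. In that case at most $m/4$ coordinates have error above $4/\sqrt K$. Hence at least half of the $\lceil m/2\rceil$ coordinates with $k\ge(m-1)/2$ have error at most $4/\sqrt K$.

When $u$ is uninformative, the bound on the Gaussian density shows that each of these coordinates has so small an error with posterior probability below $1/4$. By Markov's inequality, half of them do so with probability at most $1/2$. The overall probability of error at most $\epsilon$ is thus at most $1/2+1/32<9/16$. ∎

By the Cauchy–Schwarz inequality, every nonzero $h\in\mathbb C^n$ gives
$$\Pi_{kk}(u)\ge\frac{|h_k|^2}{\|P_n(uh)\|_2^2+\sum_j|h_j|^2/s_j^2}.\tag{4}$$
Taking $h=z^k$ yields $\Pi_{kk}\ge1/(n+1)$ for $k<m$. By Lemma 2, success requires
$$n\ge K/512.\tag{5}$$

For $0<\mu\le\Lambda/3$, write
$$\rho=e^{-\mu},\qquad \chi=\frac{1+\rho}{1-\rho}=\coth\frac\mu2.$$
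We have $s_j\ge e^{L/2}\rho^{-3j}/(4(j+1)^2)$ and $\sum_j(j+1)^4\rho^{2j}\le24\chi^5$. Therefore
$$|h_j|\le X\rho^{-2j}\ \text{ for all } j\quad\Longrightarrow\quad\sum_j|h_j|^2/s_j^2\le384X^2\chi^5e^{-L}.\tag{6}$$

### B. The Cost of a Smooth Group Delay

The residual will be used to cancel the zeros of the input outside the disc $|z|<\rho$. The next lemma shows that the zeros inside this disc force a large noise gain.

**Lemma 3:** Let $\mu>0$ and $\rho=e^{-\mu}$. Let $u=BF$ be a polynomial with $\|u\|_\infty\le1$. Suppose that $B$ is a Blaschke product with at most $n$ zeros, all in $|z|\le\rho$, and that $F$ is a polynomial with $F(0)\ne0$. If $\kappa\ge\max\{1,\,n/\sinh^2(\mu/2)\}$, then for every $k\ge0$,
$$V_k(F)\ge c_1\,\frac{\log(2+\min\{k,\kappa\})}{\kappa},$$
where $c_1>0$ is absolute.

*Proof:* See the Appendix. ∎

**Proposition 1:** There is an absolute $c_0>0$ such that, in the setting of Theorem 1, every successful experiment satisfies
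$$n\ge c_0K\nu\,\sinh^2\!\Big(\frac\alpha6+\frac{L}{12n}\Big).\tag{7}$$

*Proof:* Take $c_0=\min\{1/512,\,c_1/1024\}$, $\mu=\Lambda/3$ and $f=\sqrt K/32$. Suppose that a successful experiment violates (7), so that in particular $\mu>0$. By (5), $\nu\sinh^2(\mu/2)\ge1$. Using also $\sinh^2(\mu/2)\le1/(4\rho)$, we get
$$\chi\le\sqrt{1+\nu},\qquad n\le f^2\nu/\rho.\tag{8}$$
We will show that every $u\in[-1,1]^n$ is uninformative, contrary to Lemma 2. This is clear for $u=0$, so assume $u\ne0$.

*Step 1) Bounding inverses.* Call a polynomial $H$ *admissible* if it has no zeros in $|z|<\rho$ and satisfies
$$|H(0)|\ge\rho f,\qquad \|H\|_2^2\le n+f^2.$$
For such $H$ and $|z|\le\rho$, we have $|H(z)|\le\|H\|_2\sqrt\chi$. By (8),
$$|H(z)/H(0)|\le\Omega:=(1+\nu)\rho^{-3/2}.$$
Thus $\log(\Omega|H(0)/H|)$ is nonnegative and harmonic in $|z|<\rho$. Harnack's inequality gives $|H(0)/H|\le\Omega^{\chi-1}$ on $|z|=\rho^2$.

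Since $\mu(\chi-1)=2\mu/(e^\mu-1)\le2$, Cauchy's estimate yields
$$\big|(H(0)/H)_j\big|\le X\rho^{-2j},\qquad X:=e^3(1+\nu)^{\sqrt{1+\nu}}.\tag{9}$$
Because $\nu\le\log(1+K)$, both $X$ and $\chi$ are at most $K^{o(1)}$, uniformly in the other parameters. For $K_0$ large we therefore have
$$384X^2\chi^6\le f^2.\tag{10}$$

Now let $B$ be the Blaschke product formed from the zeros of $u$ in $|z|<\rho$. Then $F=u/B$ is a polynomial without zeros in that disc, and $|F|=|u|$ on the unit circle.

*Step 2) The case $|F(0)|\le f$.* We construct an admissible $H$ such that $|H(0)|\le f$ and $u/H$ is analytic and bounded by one in the unit disc.

Start with $H=F$. While $|H(0)|<\rho f$ and $H$ has a zero in the open unit disc, divide $H$ by the corresponding Blaschke factor. Each division preserves $|H|$ on the circle and multiplies $|H(0)|$ by at most $1/\rho$. If the process ends with $|H(0)|\ge\rho f$, then $H$ has the required properties.

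Otherwise, Jensen's formula shows that the geometric mean of $|u|$ on the circle is less than $f$. By continuity, there is $x\in(0,f]$ for which the geometric mean of $(|u|^2+x^2)^{1/2}$ equals $f$. Take $H$ to be the Fejér–Riesz factor of $|u|^2+x^2$ that has no zeros in the closed disc. Then $|H(0)|=f$, $\|H\|_2^2\le n+f^2$ and $|u/H|\le1$, as required.

For $k<m$, put $h=P_n(z^kH(0)/H)$. Then $h_k=1$ and $\|P_n(uh)\|_2\le f$. By (4), (6), (9) and (10),
$$\Pi_{kk}\ge\frac1{2f^2}=\frac{512}K.$$

*Step 3) The case $|F(0)|>f$.* Here $F$ itself is admissible. For $k<m$, put
$$q=V_k(F)^{-1/2}\sum_{i=0}^k\bar R_{k-i}z^i,\qquad h=P_n(qR).$$
Then $\|q\|_2=1$, $|h_k|^2=V_k(F)$ and $\|P_n(uh)\|_2\le\|Bq\|_2=1$. By (9) and the Cauchy–Schwarz inequality,
$$|h_j|\le(X\sqrt\chi/f)\,\rho^{-2j}.$$
Hence (4), (6) and (10) give $\Pi_{kk}\ge V_k(F)/2$.

Put $\kappa=c_0K\nu$, which is at least $\sqrt K$ for $K_0$ large. Since (7) fails, Lemma 3 applies with this $\kappa$. For $k\ge(m-1)/2$ we have $\log(2+\min\{k,\kappa\})\ge\nu/2$. Therefore
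$$\Pi_{kk}\ge\frac{c_1}{4c_0K}\ge\frac{256}K .\qquad∎$$

*Proof of the lower bound in Theorem 1:* We already have $n\gtrsim m+K$. Since $\sinh x\ge x$, inequality (7) gives $n\gtrsim K\nu\alpha^2$ and $n^3\gtrsim K\nu L^2$.

The last term of $\Phi$ is at most $n/\log2$ when $n\ge L$. When $n<L$, (7) gives $\sinh^2(L/(12n))\le L/(c_0K\nu)$, and so
$$L/n\lesssim\log(2+L/(K\nu)).$$
Thus $n$ dominates every term of $\Phi$. ∎

*Remark 2:* The upper bound uses only $|T_k|\le\gamma e^{\alpha k}$ for $k\ge m$. For $\alpha=0$, the Gaussian system above satisfies $\mathbb E\sum_{j\ge m}(1+j^2)T_j^2\le\gamma^2/4$. Theorem 1 with $\alpha=0$ therefore remains true, with the same loss, if the residual is bounded in the $\mathcal H^2$ norm or in the Hardy–Sobolev norm $\mathcal H^{2,1}$ of [1].

## VII. Analysis of Bernoulli Inputs

A random polynomial has few zeros well inside the unit disc, so the residual can cancel most of its effect. We use the following theorem of Nazarov, Nishry and Sodin [16]. If the $\xi_t$ are independent symmetric signs and $\sum|a_t|^2=1$, then for every $b\ge1$,
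$$\mathbb E\int_0^{2\pi}\Big|\log\big|\textstyle\sum_t\xi_ta_te^{it\theta}\big|\Big|^b\,\frac{d\theta}{2\pi}\le(Cb)^{6b}.$$

For $0<r<1$, put $S_r^2=\sum_{t<n}r^{2t}$. Let $J(r)$ be the mean of $\log|u(re^{i\theta})|$ over $\theta$, and let $Y_b(r)$ be the $L^b$ norm of $\log(|u(re^{i\theta})|/S_r)$. Then
$$\log S_r-Y_1(r)\le J(r)\le\log S_r,\qquad \mathbb E\,Y_b(r)\lesssim b^6.\tag{11}$$

*Proof of Theorem 2, part 1:* Take $\sigma=1$, $b=\log K$, $f=\sqrt K/32$ and $\mu=C_3/K$. Here $C_3$ is large, and $K_0$ is then taken large enough that $\mu\le1$. Suppose that $\alpha+L/n\ge6\mu$, so that (6) applies. With probability at least $31/32$, we have $Y_1(\rho)\lesssim1$ and $Y_b(\rho)\lesssim b^6$. We work on this event.

Factor $u=BF$ using the $d$ zeros of $u$ in $|z|<\rho$. Jensen's formula gives
$$\log|F(0)|=J(\rho)+d\mu,\qquad J(\sqrt\rho)-J(\rho)\ge d\mu/2.$$
Thus $\log|F(0)|\le2J(\sqrt\rho)-J(\rho)$. Since $S_{\sqrt\rho}^2\le\min\{2S_\rho^2,\,1/(1-\rho)\}$, (11) gives
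$$|F(0)|^2\le\frac{2e^{2Y_1(\rho)}}{1-\rho}\le f^2$$
for $C_3$ large.

In $|z|<\rho$, the function $\log|F|$ is the Poisson integral of its values on $|z|=\rho$, where $|F|\ge|u|$. For a point on $|z|=\rho^2$, the kernel has mean one and maximum $\chi\le K$. By Hölder's inequality and $S_\rho\ge1$,
$$\log(1/|F(z)|)\le\chi^{1/b}\,Y_b(\rho)\lesssim b^6\qquad(|z|=\rho^2).$$

For $k<m$, the vector $h=P_n(z^kF(0)/F)$ therefore satisfies $h_k=1$, $\|P_n(uh)\|_2\le f$ and $|h_j|\le fe^{Cb^6}\rho^{-2j}$. By (6) and the hypothesis on $L$, we have $\sum|h_j|^2/s_j^2\le f^2$. So $\Pi_{kk}\ge512/K$, and Lemma 2 shows that the experiment is not successful. ∎

*Proof of Theorem 2, part 2:* Let $r=\exp(-1/(A_mK))$ and $n=\lceil A'_mKL\rceil$. Here $A_m$, and then $A_m'$, are chosen large depending only on $m$. Factor $u(rz)=B(z)F(z)$ using all its zeros in the open unit disc.

By (11), with probability at least $7/8$,
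$$|F(0)|=e^{J(r)}\gtrsim S_r=\|F\|_2.$$
The recursion for the coefficients of $1/F$ then gives $V:=V_{m-1}(F)\le C^m/S_r^2\le1/(512K)$.

Apply the algorithm of Section V-B to the weighted data $r^ty_t$, multiplying $\tilde G_i$ by $r^{-i}\le2$. The coefficient of $T_k$ in $x_j$ now differs from $r^kF_{j-k}$ by at most $r^n/(1-r)$. Thus (3) holds, with matrix entries at most $2\sqrt{mV}\,r^n/(1-r)$ and noise variances at most $4\sigma^2V$.

Since $L\ge\log K$, a large $A_m'$ gives $m^{3/2}e^Lr^n/(1-r)\le1$. Then $\|E_0\|\le1/2$ and $\|E_1\Delta\|_p\le\epsilon/4$. By Markov's inequality, $\|\zeta\|_p\le\epsilon/4$ with conditional probability at least $7/8$. This proves (1). ∎

## VIII. Conclusion

We have determined the order of the sample complexity of FIR identification from one trajectory with bounded inputs and Gaussian noise. The result is joint in the model order, the accuracy, and the size and growth rate of the residual. All the terms caused by the residual follow from the single inequality (7). Feedback cannot improve the order, while a Bernoulli input can lose a factor logarithmic in the size of the residual.

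We have not determined the sharp constants or the dependence on the confidence level. Matching bounds for set-valued noise and for fixed-pole model sets of growing order are also not addressed here.

## Appendix

### Proof of Lemma 1

*Step 1) Construction.* Put $a=e^{-\delta}$ and $\xi=\eta/M$, and define
$$\psi(z)=\sum_{k\ge1,\ k\text{ odd}}a^{k-1}\Big(\frac1{k^3}+\frac{\sqrt\eta}{k}\Big)z^k,$$
$$B(z)=z^De^{M(\psi(z)-\psi(1/z))},\qquad A(z)=\Big(\frac{1+\xi-z^2}{1+\eta-z^2}\Big)^{1/2},$$
with $A(0)>0$.

The function $B$ is analytic in $a<|z|<1/a$ and unimodular on the circle. The function $A$ is analytic and zero-free near the closed disc, and $|A|\le1$ on the closed disc. Both have real coefficients. We take $F=\sqrt M A/C_4$, where the absolute constant $C_4\ge1$ is fixed in Step 3.

*Step 2) Group delay.* Write $B(e^{i\theta})=e^{i\varphi(\theta)}$ and $\tau=\varphi'$. Summing the series gives
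$$-\frac{\tau'(\theta)}M=\frac1a\arctan\frac{\sin\theta}{\sinh\delta}+\sqrt\eta\,(1-a^2)\sin\theta\Big(\frac1{|1-ae^{i\theta}|^4}+\frac1{|1+ae^{i\theta}|^4}\Big).$$
Let $0<\theta\le\pi/2$. If $\delta\ge1$, the first term is $\gtrsim\theta$. If $\delta<1$, the first term is $\gtrsim1$ for $\theta\ge\delta$, and the second is $\gtrsim\theta/\delta^2$ for $\theta\le\delta$. In all cases,
$$-\tau'(\theta)\gtrsim M\min\{1,\theta/\eta\}.\tag{12}$$

On the same interval, $|1+x-e^{2i\theta}|\asymp x+\theta$ for $0<x\le1$. Hence
$$|A|\asymp\sqrt{\frac{\xi+\theta}{\eta+\theta}},\qquad\Big|\frac{dA}{d\theta}\Big|\lesssim\frac{\eta\,|A|}{(\xi+\theta)(\eta+\theta)}.\tag{13}$$
The same estimates hold for $|\tau'|$ and $A$ on the other three quadrants, with $\theta$ replaced by the distance to $\pi\mathbb Z$. It therefore suffices to treat $[0,\pi/2]$.

*Step 3) Amplitude.* For an interval $I$, let $\|A\|_I$ be the sum of the supremum of $|A|$ and the total variation of $A$ on $I$. We use van der Corput's estimates [17, Ch. VIII, §1.2] for $\int_IAe^{i\phi}d\theta$:

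- the integral is $O(\|A\|_I/\lambda)$ if $\phi'$ is monotone and $|\phi'|\ge\lambda$;
- the integral is $O(\|A\|_I/\sqrt\lambda)$ if $|\phi''|\ge\lambda$.

Fix an integer $t$ and take $\phi=\varphi-t\theta$. On $I=[\eta,\pi/2]$, (13) gives $\|A\|_I\lesssim1$. By (12), this interval contributes $O(M^{-1/2})$.

Divide $[0,\eta]$ into the intervals $I=[x,2x]$, where $x=2^{-j}\eta\ge\xi$ and $j\ge1$, and a remainder of length at most $2\xi\le2/M$. On each $I$ we have $\|A\|_I\lesssim\sqrt{x/\eta}$ and $|\phi''|\gtrsim Mx/\eta$. So each interval contributes $O(M^{-1/2})$.

To sum these contributions, let $\theta_*$ minimize $|\tau-t|$ on $[0,\eta]$. All but at most three of the intervals lie at distance at least $x/2$ from $\theta_*$. On such an interval, monotonicity and (12) give
$$|\tau(\theta)-t|\ge|\tau(\theta)-\tau(\theta_*)|\gtrsim Mx^2/\eta.$$
Its contribution is therefore at most a constant times
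$$\sqrt{\frac x\eta}\,\min\Big\{x,\frac{\eta}{Mx^2}\Big\}=\frac{\min\{y,1/y\}}{\sqrt M},\qquad y=\sqrt{Mx^3/\eta}.$$
The values of $y$ form a geometric progression, so these contributions sum to $O(M^{-1/2})$. Thus $\|BA\|_\infty\le C_4/\sqrt M$ for an absolute $C_4\ge1$, which proves (a).

*Step 4) Tails.* For $|z|\le e^{\delta/2}$,
$$|z\psi'(z)|\le e^{\delta/2}\Big(\frac{\pi^2}8+\frac{\sqrt\eta}{1-e^{-\delta}}\Big)\le3e^{\delta/2}.$$
Integrating radially from the unit circle gives, on $|z|=e^{\pm\delta/2}$,
$$|z^{-D}B(z)|\le\exp(3M\delta e^{\delta/2})\le e^{\delta D/4}.$$
Cauchy's estimate on the outer circle gives $|B_t|\le e^{\delta D/4-\delta(t-D)/2}$. On the inner circle it gives $|v_t|\le\sqrt M\,e^{\delta D/4-\delta(D-t)/2}$. Summing over $t\ge2D$ and over $t<0$, respectively, proves (b).

*Step 5) Noise gain.* Let $z=e^{-1/m+i\theta}$. Then
$$|A(z)|^{-2}\le1+\frac{\eta}{|1+\xi-z^2|}\lesssim1+\frac{\eta}{\xi+1/m+|\sin\theta|}.$$
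Parseval's identity on this circle gives
$$V_{m-1}(F)\le e^2\int_0^{2\pi}|F(z)|^{-2}\frac{d\theta}{2\pi}\lesssim\frac{1+\eta\log(1+\min\{m,M/\eta\})}{M}.$$
Since $\eta\log(1/\eta)\le1$, this proves (c). ∎

### Proof of Lemma 3

*Step 1) The group delay is flat at its minimum.* The group delay of $B$ is
$$\tau=\sum_a p_a,\qquad p_a(\theta)=\frac{1-|a|^2}{|1-\bar ae^{i\theta}|^2},$$
where the sum runs over the zeros of $B$. Its mean is at most $n$. Rotating $z$ does not change the modulus of any coefficient, so we may assume that $\tau$ is least at $\theta=0$. Then $\tau_0:=\tau(0)\le n$ and $\tau'(0)=0$.

For one zero $a$, write $Q=|1-\bar ae^{i\theta}|^2$ and $Q_0=Q(0)$. We have
$$\frac{Q_0}Q=1-\frac{Q-Q_0}{Q_0}+\frac{(Q-Q_0)^2}{QQ_0},$$
$$Q-Q_0=Q'(0)\sin\theta+2(\operatorname{Re}a)(1-\cos\theta).$$
Also $|Q-Q_0|\le\rho|\theta|(\sqrt Q+\sqrt{Q_0})$ and $Q,Q_0\ge(1-\rho)^2$. It follows that
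$$|p_a(\theta)-p_a(0)-p_a'(0)\sin\theta|\le\frac{5\rho\,\theta^2}{(1-\rho)^2}\,p_a(0).$$
Sum over the zeros and use $(1-\rho)^2/\rho=4\sinh^2(\mu/2)$. This gives
$$0\le\tau(\theta)-\tau_0\le2\kappa\theta^2\qquad(|\theta|\le\pi).\tag{14}$$

*Step 2) The factor $F$ is small near that frequency.* Let $q$ be a smooth function on the circle, and let $\omega\ge1$. The sequence $(t-\tau_0)(Bq)_t$ consists of the Fourier coefficients of $B\big((\tau-\tau_0)q-iq'\big)$. As in Carlson's inequality, apply Cauchy–Schwarz with weights $1+(t-\tau_0)^2/\omega^2$. Together with (14), this gives
$$\|Bq\|_1\lesssim\sqrt\omega\,\Big(\|q\|_2+\frac{\kappa\|\theta^2q\|_2+\|q'\|_2}{\omega}\Big).\tag{15}$$

Taking $q=1$ and $\omega=\kappa$, and using $\|u\|_\infty\le1$, we get
$$|F_j|=|\langle u,z^jB\rangle|\le\|B\|_1\lesssim\sqrt\kappa.\tag{16}$$

Next, fix a real $C^2$ function $g$ on the line, equal to $e^{-x}$ for $x\ge0$ and to zero for $x\le-1$. For $1\le s\le\kappa^{1/3}$, let $q_t=g(t/s)$. Then
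$$\|q\|_2\lesssim s^{1/2},\qquad\|q'\|_2\lesssim s^{3/2},\qquad\|\theta^2q\|_2\lesssim s^{-3/2}.$$
The last bound follows from $\theta^2\lesssim|1-e^{i\theta}|^2$ by taking second differences of $(q_t)$. Apply (15) with $\omega=\kappa/s^2\ge s$. Since $F$ has no coefficients of negative index,
$$|F(e^{-1/s})|=|\langle F,q\rangle|=|\langle u,Bq\rangle|\le\|Bq\|_1\lesssim\sqrt{\kappa/s}.\tag{17}$$

*Step 3) Summation over scales.* By (16), $V_k(F)\ge|F_0|^{-2}\gtrsim1/\kappa$. This proves the lemma when $\min\{k,\kappa\}$ is bounded by an absolute constant. Since $V_k$ increases with $k$, we may now assume that $k$ is large and $k\le\kappa$. We may also assume that $V_k(F)\le(\log k)/\kappa$, since otherwise there is nothing to prove.

Let $W=P_{k+1}R$. The polynomial $FW-1$ has no terms of degree at most $k$. By (16), its coefficients are bounded by a constant times
$$\sqrt{\kappa(k+1)V_k(F)}\lesssim k.$$
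Hence, for $1\le s\le k^{1/3}$ and $k$ large,
$$|F(e^{-1/s})W(e^{-1/s})-1|\le Cks\,e^{-k/s}\le\tfrac12 .$$
By (17), $|W(e^{-1/s})|^2\gtrsim s/\kappa$ in this range. Hilbert's inequality, with the substitution $r=e^{-1/s}$, now gives
$$\pi V_k(F)\ge\int_0^1|W(r)|^2dr\gtrsim\frac1\kappa\int_1^{k^{1/3}}\frac{ds}s=\frac{\log k}{3\kappa}.\qquad∎$$

## References

[1] S. R. Venkatesh and M. A. Dahleh, "On system identification of complex systems from finite data," *IEEE Trans. Automat. Contr.*, vol. 46, 2001.

[2] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Syst. Control Lett.*, vol. 20, pp. 157–166, 1993.

[3] K. Poolla and A. Tikku, "On the time complexity of worst-case system identification," *IEEE Trans. Automat. Contr.*, vol. 39, pp. 944–950, 1994.

[4] S. Oymak and N. Ozay, "Non-asymptotic identification of LTI systems from a single trajectory," arXiv:1806.05722.

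[5] M. Simchowitz, R. Boczar, and B. Recht, "Learning linear dynamical systems with semi-parametric least squares," arXiv:1902.00768.

[6] Y. Zheng and N. Li, "Non-asymptotic identification of linear dynamical systems using multiple trajectories," arXiv:2009.00739.

[7] A. Al-Tawaha, M. Jin, and K. F. Aljanaideh, "Finite-time Markov-parameter identification of LTI systems using non-causal FIR models: A unified framework for stable and unstable systems," arXiv:2605.24393.

[8] A. Goldenshluger, "Nonparametric estimation of transfer functions: Rates of convergence and adaptation," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[9] S. Tu, R. Boczar, A. Packard, and B. Recht, "Non-asymptotic analysis of robust control from coarse-grained identification," arXiv:1707.04791.

[10] N. Chatzikiriakos and A. Iannelli, "Finite-sample LTI system identification from a misspecified finite model set," arXiv:2610.40387.

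[11] A. Sarker, P. Fisher, J. E. Gaudio, and A. M. Annaswamy, "Accurate parameter estimation for risk-aware autonomous systems," arXiv:2006.12687.

[12] M. R. Schroeder, "Synthesis of low-peak-factor signals and binary sequences with low autocorrelation," *IEEE Trans. Inform. Theory*, vol. 16, pp. 85–89, 1970.

[13] O. Szehr and R. Zarouf, "Explicit counterexamples to Schäffer's conjecture," *J. Math. Pures Appl.*, vol. 146, pp. 1–30, 2021.

[14] S. Houache, O. Szehr, and R. Zarouf, "Schäffer's matrix inequality: The exact asymptotic constant," arXiv:2608.20217.

[15] A. Borichev, K. Fouchet, and R. Zarouf, "On the Fourier coefficients of powers of a finite Blaschke product," arXiv:2401.17520.

[16] F. Nazarov, A. Nishry, and M. Sodin, "Log-integrability of Rademacher Fourier series, with applications to random analytic functions," *St. Petersburg Math. J.*, vol. 25, pp. 467–494, 2014.

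[17] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton, NJ: Princeton Univ. Press, 1993.
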